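\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Lip}{\mathrm{Lip}_1}
\newcommand{\veps}{\varepsilon}

\title{Short Proofs of Bayesian Posterior Perturbation Bounds\\ in Integral Probability Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garbuno-I\~nigo, Helin, Hoffmann and Hosseini bounded the change in a Bayesian posterior, measured in an integral probability metric, in terms of the change in the likelihood potential or in the prior. We give short, self-contained proofs that never compare two normalizing constants. For the likelihood we exchange two independent variables. The original theorem, with its constant, then follows from one pointwise estimate and one use of H\"older's inequality, in a stronger form that ignores additive constants in the likelihood error. For the prior a single Lipschitz estimate suffices. The prior bound is false as originally stated, because a factor $2$ is missing from one term. We prove it with this factor, under the original hypotheses and for the original cost, and show that the resulting coefficients are optimal.
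\end{abstract}

\section{Introduction}

In a Bayesian inverse problem (BIP) the likelihood is often replaced by a numerical surrogate and the prior by a measure learned from samples. One then needs to know how far the posterior has moved. This article gives simpler proofs of the two general estimates for this purpose that form the main results of Garbuno-I\~nigo, Helin, Hoffmann and Hosseini \cite{GHHH}.

Let $\mX$ be a separable Banach space and let $\mu$ be a Radon probability measure on it, the \emph{prior}. Data $y\in\mY$ and a \emph{likelihood potential} $\Phi:\mX\times\mY\to\R$ determine the \emph{posterior} $\nu$ through
\begin{equation}\label{bayes}
 \frac{\dd\nu}{\dd\mu}(u)=\frac{e^{-\Phi(u;y)}}{Z},
 \qquad Z:=\mu\big(e^{-\Phi(\cdot;y)}\big),
\end{equation}
where $\mu(\psi):=\int\psi\,\dd\mu$. The number $Z$ is called the \emph{evidence}. We write $\nu',Z'$ for the posterior and evidence when $\Phi$ is replaced by $\Phi'$, and $\nu_\ast,Z_\ast$ when $\mu$ is replaced by $\mu_\ast$. Theorems 3.2 and 3.8 of \cite{GHHH} estimate the distances from $\nu$ to $\nu'$ and to $\nu_\ast$ in integral probability metrics (IPMs) \cite{Muller} defined by general cost functions.

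Stability with respect to the likelihood belongs to the well-posedness theory of BIPs \cite{Stuart,Latz}. Sprungk \cite{Sprungk} treated both kinds of perturbation in several distances, including the Wasserstein distance, and \cite{GHHH} extended his argument to general costs and locally Lipschitz potentials. More recently, Cvetkovi\'c and Lie \cite{CL} obtained upper and lower bounds that track the change in the evidence, and Hosseini and Huang \cite{HH} quoted the prior estimate of \cite{GHHH} and applied it to generative priors. We know of no other proof of the two estimates in the generality of \cite{GHHH}. The argument there splits the error into a change of the unnormalized measure and a change of the evidence. It bounds each part, proves an auxiliary stability estimate for the evidence, and recombines the three bounds.

We remove the splitting and the auxiliary estimate. For likelihood perturbations the reason is that
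\begin{center}
\emph{$\nu$ and $\nu'$ are the first marginals of $\nu\otimes\nu'$ and $\nu'\otimes\nu$,\\ and these two measures have the same normalizing constant.}
\end{center}
Their densities can therefore be compared point by point. This cancellation is familiar from parallel tempering \cite{Geyer} and the exchange algorithm \cite{MGM}, and duplication of variables is a classical tool for correlation inequalities \cite{Ginibre}. We have not seen it used for the present bounds. For prior perturbations we center the test function at its posterior mean. The resulting identity is standard for Boltzmann--Gibbs transformations in the theory of particle methods \cite{DelMoral,DHW}, and centered test functions also appear in recent work on experimental design \cite{WLY}.

\subsection{Main Contributions}

\begin{itemize}
\item Theorem~\ref{thm:lik} contains the likelihood bound \cite[Thm.~3.2]{GHHH}, with the same hypotheses, exponents and constant. Its proof consists of an identity, a pointwise estimate and H\"older's inequality. It also shows that only the differences between values of $\Phi-\Phi'$ need to be small.

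\item Theorem~\ref{thm:prior} gives the prior bound \cite[Thm.~3.8]{GHHH} from a single Lipschitz estimate. Our statement differs from the original in one place: the term $\|f\|_{L^1(\mu)}$ in the constant is multiplied by $2$.

\item This change is unavoidable. Proposition~\ref{prop:sharp} shows that the original statement, repeated in \cite[Prop.~2.1]{HH}, fails for two-point priors on the line, and that neither coefficient in Theorem~\ref{thm:prior} can be lowered.
\end{itemize}

\subsection{Outline}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:pert} contains the theorems, their proofs and the counterexample. Section~\ref{sec:app} records two consequences.

\section{Cost Functions and IPMs}\label{sec:prelim}

For a cost $c:\mX\times\mX\to[0,\infty)$, let $\Lip(c)$ be the set of $\psi:\mX\to\R$ such that $|\psi(u)-\psi(v)|\le c(u,v)$ for all $u,v$. The associated IPM is
\begin{equation}\label{ipm}
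 \D(\eta_1,\eta_2;c):=\sup_{\psi\in\Lip(c)}\ \eta_1(\psi)-\eta_2(\psi),
\end{equation}
where test functions are understood to be integrable under both probability measures. Subtracting a constant from $\psi$ does not affect the difference. We may thus restrict the supremum to the class $\Lip^0(c)$ of test functions with $\psi(0)=0$, and these satisfy
\begin{equation}\label{envelope}
 |\psi(u)|\le c_0(u):=c(u,0).
\end{equation}
In \cite{GHHH} the cost is \emph{distance-like}, meaning symmetric, lower semicontinuous and zero exactly on the diagonal. We only need $c_0$ to be measurable.

We will also use the inequality $1-e^{-x}\le x$, in the form
\begin{equation}\label{log}
 |s-t|\le(s\vee t)\,|\log s-\log t|,\qquad s,t>0.
\end{equation}
Here and below, $\vee$ denotes the maximum and $\wedge$ the minimum.

\section{Perturbation Bounds for Posterior Measures}\label{sec:pert}

We state the hypotheses in Section~\ref{sec:ass}. The two perturbations are then treated, independently of each other, in Sections~\ref{sec:lik} and~\ref{sec:prior}.

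\subsection{Assumptions on the Potential}\label{sec:ass}

\begin{assumption}\label{ass}
There are positive functions $f$ on $\mX$, $g$ on $\mY$ and $h$ on $\mX\times\mY$ such that
\[
 h(u,y)\le e^{-\Phi(u;y)}\le g(y)f(u)\qquad\text{for all }u\in\mX,\ y\in\mY.
\]
The functions $\Phi(\cdot;y)$, $f$ and $h(\cdot,y)$ are measurable for the priors under consideration.
\end{assumption}

This is \cite[Assumption~1]{GHHH} without its semicontinuity and local boundedness conditions, which we do not need. We fix $y$, usually omit it from the notation, and put
\[
 w:=e^{-\Phi},\qquad w':=e^{-\Phi'},\qquad \|\cdot\|_p:=\|\cdot\|_{L^p(\mu)}.
\]
Every evidence is positive, and whenever we speak of a posterior its evidence is understood to be finite. The latter is automatic if $f$ is integrable under the prior. We take the norms on the right of our bounds to be finite, since the bounds are otherwise vacuous.

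\subsection{Likelihood Perturbations}\label{sec:lik}

For a measurable $\Delta:\mX\to\R$ and $q\in[1,\infty]$, define the seminorm
\begin{equation}\label{osc}
 [\Delta]_q:=\big\|\Delta(u)-\Delta(v)\big\|_{L^q(\mu\otimes\mu)}\le 2\|\Delta\|_q .
\end{equation}

\begin{theorem}\label{thm:lik}
Let Assumption~\ref{ass} hold for both $\Phi$ and $\Phi'$ with common $f,g,h$, and let $p,q\in[1,\infty]$ be conjugate exponents. Then, for every $y\in\mY$,
\begin{equation}\label{lik}
 \D(\nu,\nu';c)
 \le\frac{g^2\,\|fc_0\|_p\,\|f\|_p}{ZZ'}\,[\Phi-\Phi']_q
 \le\frac{2g^2\,\|fc_0\|_p\,\|f\|_p}{\|h\|_1^2}\,\|\Phi-\Phi'\|_q .
\end{equation}
\end{theorem}

\begin{remark}
The inequality between the outer terms is \cite[Thm.~3.2]{GHHH}. The middle term vanishes when $\Phi-\Phi'$ is constant, as the left side does. A total variation bound with this property, which involves $\log(Z/Z')$, is given in \cite[Prop.~3.2]{CL}.
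\end{remark}

\begin{proof}
Let $\Delta:=\Phi-\Phi'$ and $\psi\in\Lip^0(c)$. Since $\mu(w)=Z$ and $\mu(w')=Z'$,
\[
 ZZ'\,\big[\nu(\psi)-\nu'(\psi)\big]
 =\iint\psi(u)\,\big[w(u)w'(v)-w'(u)w(v)\big]\,\dd\mu(u)\,\dd\mu(v).
\]
Both products in the last bracket are at most $g^2f(u)f(v)$, and their logarithms differ by $|\Delta(u)-\Delta(v)|$. By \eqref{envelope}, \eqref{log} and H\"older's inequality for $\mu\otimes\mu$, the integral is at most
\[
 g^2\iint c_0(u)f(u)f(v)\,|\Delta(u)-\Delta(v)|\,\dd\mu(u)\,\dd\mu(v)
 \le g^2\,\|fc_0\|_p\,\|f\|_p\,[\Delta]_q .
\]
The supremum over $\psi$ gives the first inequality. The second follows from \eqref{osc} and $Z,Z'\ge\|h\|_1$.
\end{proof}

\subsubsection{Perturbed Data}

A change of the data from $y$ to $y'$ is the case $\Phi'=\Phi(\cdot;y')$.

\begin{corollary}\label{cor:data}
Let $\Phi$ satisfy Assumption~\ref{ass}, let $\nu,\nu'$ be the posteriors for the data $y,y'$, and let $p,q\in[1,\infty]$ be conjugate exponents. Then
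\[
 \D(\nu,\nu';c)\le
 \frac{g(y)g(y')\,\|fc_0\|_p\,\|f\|_p}{ZZ'}\,
 \big[\Phi(\cdot;y)-\Phi(\cdot;y')\big]_q .
\]
\end{corollary}

\begin{proof}
In the preceding proof, both products are now at most $g(y)g(y')f(u)f(v)$.
\end{proof}

Bounding $g$ from above and $h$ from below on a ball around $y$, and using \eqref{osc}, recovers \cite[Cors.~3.6 and~3.7]{GHHH}.

\subsection{Prior Perturbations}\label{sec:prior}

We now keep $\Phi$ and pass to a second prior $\mu_\ast$, which may be singular with respect to $\mu$. The priors are compared in the likelihood-adapted cost introduced in \cite{GHHH}.

\begin{theorem}\label{thm:prior}
Let $\Phi$ satisfy Assumption~\ref{ass}, and let $L\ge0$ be a function such that
\[
 |\Phi(u;y)-\Phi(v;y)|\le L(u,v;y)\,c(u,v)\qquad\text{for all }u,v\in\mX .
\]
Define
\begin{equation}\label{cy}
 c_y(u,v):=\big[1\vee c_0(u)\vee c_0(v)\big]\,\big[f(u)\vee f(v)\big]\,
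 \big[1\vee L(u,v;y)\big]\,c(u,v).
\end{equation}
Then
\begin{equation}\label{prior}
\begin{aligned}
 \D(\nu,\nu_\ast;c)
 &\le\frac{g\,[2+\nu(c_0)]}{Z_\ast}\,\D(\mu,\mu_\ast;c_y)\\
 &\le\frac{g^2\,\big[2\|f\|_1+\|fc_0\|_1\big]}{\|h\|_{L^1(\mu)}\,\|h\|_{L^1(\mu_\ast)}}\,
 \D(\mu,\mu_\ast;c_y).
\end{aligned}
\end{equation}
\end{theorem}

\begin{remark}
In \cite[Thm.~3.8]{GHHH} the last bracket reads $\|f\|_1+\|fc_0\|_1$. The factor is lost in the Lipschitz estimate for $\psi e^{-\Phi}$ there, where two terms are each at most $g\,c_y(u,v)$ and the same bound is claimed for their sum. The product-rule step in \eqref{product} below is modeled on that estimate. Applied to a centered test function, it is the only estimate needed.
\end{remark}

\begin{proof}
Let $\psi\in\Lip^0(c)$ and put $\varphi:=(\psi-\nu(\psi))\,w$. Then $\mu(\varphi)=0$ and $\mu_\ast(\varphi)=Z_\ast[\nu_\ast(\psi)-\nu(\psi)]$, so
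\begin{equation}\label{center}
 Z_\ast\,\big[\nu(\psi)-\nu_\ast(\psi)\big]=\mu(\varphi)-\mu_\ast(\varphi).
\end{equation}
Write $L=L(u,v;y)$. By \eqref{envelope} and \eqref{log},
\begin{equation}\label{product}
\begin{aligned}
 |\varphi(u)-\varphi(v)|
 &\le w(v)\,|\psi(u)-\psi(v)|+|\psi(u)-\nu(\psi)|\,|w(u)-w(v)|\\
 &\le g\,\big[f(u)\vee f(v)\big]\,\big[1+c_0(u)L+\nu(c_0)L\big]\,c(u,v)\\
 &\le g\,[2+\nu(c_0)]\,c_y(u,v),
\end{aligned}
\end{equation}
because each of $1$, $c_0(u)L$ and $L$ is at most $[1\vee c_0(u)][1\vee L]$. Hence the right side of \eqref{center} is at most $g\,[2+\nu(c_0)]\,\D(\mu,\mu_\ast;c_y)$, which gives the first inequality. The second follows from $2+\nu(c_0)\le g\,\mu\big((2+c_0)f\big)/Z$, together with $Z\ge\mu(h)$ and $Z_\ast\ge\mu_\ast(h)$.
\end{proof}

\begin{remark}
The proof yields the constant of \cite{GHHH} in two situations. (i)~If $Z\le\frac12g\|f\|_1$, then $2+\nu(c_0)\le g\,[\|f\|_1+\|fc_0\|_1]/Z$, so the original statement holds unchanged. (ii)~The original constant is always valid if $1\vee L$ is replaced by $1+L$ in \eqref{cy}, since in \eqref{product} we have
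\[
 1+c_0(u)L+\nu(c_0)L\le[1+\nu(c_0)]\,[1\vee c_0(u)]\,[1+L].
\]
\end{remark}

\subsubsection{Optimality of the Coefficients}

The following example is not used in the proofs above. It shows that the factor $2$ belongs in the theorem. It satisfies all the hypotheses of \cite[Thm.~3.8]{GHHH}, including the regularity conditions that we dropped.

\begin{proposition}\label{prop:sharp}
Let $\mX=\R$ and $c(u,v)=|u-v|$. Suppose that $A,B\ge0$ are such that
\begin{equation}\label{AB}
 \D(\nu,\nu_\ast;c)\le
 \frac{g^2\,\big[A\|f\|_1+B\|fc_0\|_1\big]}{\|h\|_{L^1(\mu)}\,\|h\|_{L^1(\mu_\ast)}}\,
 \D(\mu,\mu_\ast;c_y)
\end{equation}
holds, with $f=g=L=1$ and $h=e^{-\Phi}$, for all two-point priors and all nonnegative $1$-Lipschitz potentials $\Phi$. Then $A\ge2$ and $B\ge1$.
\end{proposition}

\begin{proof}
For $R\ge0$ and $0<\veps\le\frac12$ take $\Phi(u)=|u+R|\wedge|u-1|$ and
\[
 \mu=(1-\veps)\delta_{-R}+\veps\,\delta_1,\qquad
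 \mu_\ast=(1-\veps)\delta_{-R}+\veps\,\delta_{1-\veps}.
\]
The potential vanishes on the support of $\mu$, so $\nu=\mu$ and $\mu(h)=1$. Moreover,
\[
 \mu_\ast(h)=Z_\ast,\qquad \|fc_0\|_1=(1-\veps)R+\veps,\qquad
 \D(\mu,\mu_\ast;c_y)\le\veps\,c_y(1,1-\veps)=\veps^2 .
\]
Let $\psi(u)=u$ and $a:=1-\nu(\psi)=(1-\veps)(1+R)$. Since $\Phi(1-\veps)=\veps$, identity \eqref{center} gives
\[
 Z_\ast\,\D(\nu,\nu_\ast;c)\ge\veps\,\big[\varphi(1)-\varphi(1-\veps)\big]
 =\veps\,\big[a-(a-\veps)e^{-\veps}\big].
\]
Multiplying \eqref{AB} by $Z_\ast/\veps^2$, we obtain
\[
 (1-\veps)(1+R)\,\frac{1-e^{-\veps}}{\veps}+e^{-\veps}
 \le A+B\,\big[(1-\veps)R+\veps\big].
\]
As $\veps\to0$ this becomes $2+R\le A+BR$. Taking $R=0$ gives $A\ge2$, and letting $R\to\infty$ gives $B\ge1$.
\end{proof}

For instance, when $R=0$ and $\veps=0.1$ the two posterior means differ by more than $0.0177$, while the bound with $A=B=1$ is less than $0.0112$.

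\section{Applications}\label{sec:app}

We illustrate the seminorm in Theorem~\ref{thm:lik} and describe the effect of the corrected prior constant on earlier work.

\subsection{Additive Gaussian Noise}
Let $\Phi(u;y)=|G(u)-y|^2/(2\sigma^2)$, where $G\in L^2(\mu;\R^m)$ has covariance matrix $\Sigma$ under $\mu$. We may take $f=g=1$. For $\Delta=\Phi(\cdot;y)-\Phi(\cdot;y')$, the terms that are quadratic in the data cancel from
\[
 \Delta(u)-\Delta(v)=\sigma^{-2}\,\langle G(u)-G(v),\,y'-y\rangle .
\]
Hence $[\Delta]_2=\sqrt2\,\sigma^{-2}|\Sigma^{1/2}(y-y')|$, and Corollary~\ref{cor:data} gives
\[
 \D(\nu,\nu';c)\le\frac{\sqrt2\,\|c_0\|_2}{\sigma^2ZZ'}\,\big|\Sigma^{1/2}(y-y')\big|
 \qquad\text{for all }y,y'\in\R^m .
\]
A change in the data is thus weighted by the prior variability of $G$ in that direction.

\subsection{Empirical and Generative Priors}
The last constant in \eqref{prior} is at most twice the one in \cite[Thm.~3.8]{GHHH}, and the cost $c_y$ is the same. Theorem~\ref{thm:prior} can therefore be substituted wherever that result is invoked, at the price of a factor of at most $2$. This applies to the empirical, Mat\'ern and pushforward priors of \cite[Secs.~4.1--4.3]{GHHH} and to the Wasserstein estimate \cite[Thm.~2.2]{HH}. The correction does not alter any convergence rate.

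\section{Conclusion}
Neither perturbation bound requires a stability estimate for the evidence. Exchanging two variables makes the normalizing constants equal, and the likelihood bound becomes H\"older's inequality on a product space. Centering the test function reduces the prior bound to the product rule for Lipschitz functions, and the coefficients obtained in this way are the best possible.

\end{document}
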